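# Consistent Interactive Privacy via the Reserve Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Call an interactive mechanism *consistent* if its answers are always exactly those of a single fractional database. A private synthetic database answers exponentially many predicate queries consistently, but the queries must be known in advance. The median mechanism answers exponentially many queries online, but its answers can contradict one another. We determine what is possible when consistency and interaction are both required. Up to polylogarithmic factors, the optimal error under $(\alpha,\tau)$-differential privacy, for $k$ predicate queries on $n$ records from a domain $X$, is $\min\{n,\,k/\alpha,\,|X|/\alpha\}$ records. For fixed accuracy and privacy, the number of answerable queries is therefore $\tilde\Theta(n)$.

The upper bound comes from a new mechanism, the *reserve mechanism*. Against every adaptive analyst, its answers are those of a fractional database obtained from the input by moving $\tilde O(k/\alpha)$ records in expectation. The lower bound is robust: beyond a linear number of queries, even a coarsely accurate mechanism must contradict itself by $\Omega(\sqrt{n/\alpha})$ records.

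## 1 Introduction

People who use published statistics expect them to describe some population. Counts should be nonnegative, parts should add up to wholes, and so should every table derived from them. Differential privacy [DMNS06] requires noisy counts, and noise breaks these relations.

When all queries are known in advance, the relations are easy to restore. One projects the noisy answers onto the set of achievable answer vectors, which at most doubles the error. Barak et al. [BCD+07] and Hay et al. [HRMS10] developed this approach for contingency tables and histograms. The mechanism of Blum, Ligett, and Roth [BLR08] outputs a synthetic database, and so answers exponentially many predicate queries with no contradictions at all.

What happens when the queries arrive online? Roth and Roughgarden [RR10] showed that exponentially many can still be answered accurately. Their median mechanism keeps the set of databases that approximately agree with its answers to a few "hard" queries, and answers the other queries with medians over this set. Medians do not add, so typically no database gives exactly these answers. Private multiplicative weights [HR10] has the same defect, because it keeps changing its hypothesis. As [RR10] points out, an approximately matching database can be fitted afterward. By then, however, the answers have been published.

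Can an interactive mechanism keep the set of databases that agree *exactly* with *all* of its answers nonempty? Every answer is then a permanent constraint on the later ones. A mechanism can paint itself into a corner, where every remaining database is far from the truth.

We know of no published bounds for this problem with arbitrary predicate queries. Bun, Steinke, and Ullman [BSU17] began the systematic comparison of online and offline release. Nikolov, Tang, and Ullman [NTU26] and Nikolov and Tang [NT26] showed that online and adaptive linear queries can be answered nearly as well as by the best offline factorization mechanism. None of these works requires the answers to come from a nonnegative database. Bun et al. [BGNZ24] do maintain irrevocable synthetic data, padded with fake records, for two particular query families on longitudinal data.

The best general method we can assemble from published tools runs the inverse sensitivity mechanism [MT07, AD20] once per query, over the databases that agree with all earlier answers. Under advanced composition [DRV10], each step moves $\tilde O(\sqrt k/\alpha)$ records further from the input. The resulting error bound is $\tilde O(k^{3/2}/\alpha)$, which allows about $n^{2/3}$ queries.

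### 1.1 Our Results

We measure answers in records. The *displacement* of a consistent mechanism is the least amount of mass that must be moved in the input database to make every answer exactly correct. It bounds the error of each answer.

**Theorem 1.1.** *For all $n,k,X$ and $\alpha,\tau\in(0,1]$, there is a consistent, $(\alpha,\tau)$-differentially private interactive mechanism for $k$ predicate queries whose expected displacement, for every database and every adaptive analyst, is*
$$O\!\left(\frac{k}{\alpha}\,\log^9\frac{n|X|}{\tau}\right).$$

Theorem 6.1 gives the lower bound $\Omega(\min\{n,k/\alpha,|X|/\alpha\})$ on the error when $\tau\le 1/(6n)$, even for non-adaptive queries. Error $n$ is trivial, and a projected Laplace histogram achieves $O(|X|/\alpha)$. *The bounds therefore match up to polylogarithmic factors. Consistency and interaction each permit exponentially many queries, and together they permit $\tilde\Theta(\alpha n)$.*

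Theorem 1.1 is information-theoretic. The mechanism is selected by a minimax argument, and we claim no bound on its running time.

### 1.2 The Main Ideas

By the minimax theorem, we may assume that the database and the analyst are drawn from a known prior, provided privacy and consistency hold for all inputs. The posterior mean $q$ of the database is then a natural source of answers. But $q$ moves as the mechanism learns. To preserve old answers we must cancel each movement with a signed correction, and corrections can make counts negative.

We absorb them with a *reserve* of public mass $w(x)$ at each point $x$. Simply adding this mass would change old answers. Instead, the mechanism gives up a fraction of the true records at $x$ and permanently replaces them by their current posterior mean. This changes no answer, and the displacement is at most the number of records given up.

The reserve grows for three reasons.

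1. It must be large enough to spread out every possible correction. A determinant potential bounds this demand by $\tilde O(k/\alpha)$, no matter which points are abandoned along the way.
2. The posterior must be concentrated in every direction spanned by the queries. We enforce this with private tests against posterior medians. A test that fires plays the role of a hard query, and we enlarge the reserve wherever it spends privacy.
3. The corrections accumulate, and the reserve must cover their sum.

These demands feed back on themselves. Giving up records changes the quantities being tracked, which causes more firings and more corrections, which in turn require more reserve. The core of the analysis, Lemmas 4.5 and 4.7, shows that one unit of reserve creates demand for much less than one further unit.

Several ingredients are borrowed. Our growing list of features resembles an online factorization [NTU26], and determinant potentials of this kind appear in outlier removal [DV04]. The entropy estimate in Lemma 4.5 follows the idea of Polyanskiy and Wu [PW16]. The privacy proof is a form of target charging [CL23] with individual accounting [KMS21]. Such charging goes back to [DNR+09, RR10], and [NT26] also uses a version with varying charges.

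## 2 Preliminaries

Let $N=|X|\ge2$. A *fractional database* is a vector $p\in\mathbb R^X_{\ge0}$ whose coordinates sum to $n$, and a *database* $D$ is an integral one. Two databases are *neighbors* if they differ by replacing one record. A predicate $f:X\to\{0,1\}$ has value $f(p)=\langle f,p\rangle$. Products of vectors are coordinatewise.

An *analyst* chooses each query $f_t$ as a function of the earlier answers $a_1,\dots,a_{t-1}$. Randomized analysts are mixtures of these. A mechanism is *$(\alpha,\tau)$-differentially private* if $\Pr_D[S]\le e^\alpha\Pr_{D'}[S]+\tau$ for every analyst, all neighbors $D,D'$, and every set $S$ of transcripts.

**Definition 1.** A mechanism is *consistent* if, in every execution, some fractional database $p$ satisfies $f_t(p)=a_t$ for all $t$. The *displacement* of the execution is the minimum of $\frac12\|p-D\|_1$ over such $p$.

We use standard facts about weighted projections. Fix a subspace $V\subseteq\mathbb R^X$, a set $U\subseteq X$, and positive weights $w$, and let $\|v\|^2=\sum_{x\in U}w(x)v(x)^2$. The *kernel* of $(V,U,w)$ is $K=\sum_jb_jb_j^{\mathsf T}$, where the $b_j$ form an orthonormal basis of $V|_U$, extended by zero outside $U$. Write $K_x$ for a column of $K$ and $K[z]=z^{\mathsf T}Kz$. For $z$ supported on $U$ and $x\in U$,
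$$\langle v,\,w\,Kz\rangle=\langle v,z\rangle\quad\text{for all }v\in V,\tag{1}$$
$$K[z]=\|Kz\|^2=\max_{v\in V}\big(2\langle v,z\rangle-\|v\|^2\big),\tag{2}$$
$$K(x,x)=\|K_x\|^2=\max_{v\in V,\ \|v\|\le1}v(x)^2,\qquad \sum_{y\in U}w(y)K(y,y)=\dim V|_U.\tag{3}$$

## 3 The Reserve Mechanism: Known Prior

Fix a prior on pairs consisting of a database and an analyst. For a sufficiently large absolute constant $C_0$, set
$$L=C_0\ln\frac{nN}{\tau},\qquad \sigma^2=\frac{L^3}{\alpha},\qquad B=\sigma^2L^4,\qquad G=\frac{\sigma^2}{L},\qquad\theta=\frac LB .$$
We assume $kL^9\le\alpha n$, since otherwise any fixed database meets the bound of Theorem 1.1. In particular $k,L\le n$. Constants hidden by $O(\cdot)$ in Section 4 do not depend on $C_0$.

The *history* consists of the queries and test outcomes so far. The symbol $q$ always denotes $\mathrm E[D\mid\text{current history}]$. The mechanism maintains four further objects, all determined by the history:

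- a set $U$ of live points;
- a vector $\psi\in[0,1]^X$, zero outside $U$, giving the fraction of the records at each point that are still tracked;
- weights $w$;
- a list of functions $h_1,h_2,\dots$, called *features*.

Let $f_0\equiv1$ and $V_t=\mathrm{span}(f_0,\dots,f_t)$. The norm $\|\cdot\|$ refers to the current $U$ and $w$. For $v\in V_t$, define
$$\mathrm{cost}(v)=\min\Big\{\sum_ic_i^2\ :\ v=\sum_ic_ih_i\text{ on }U\Big\}.$$
A subscript $t$ on $U,\psi,w,q$ or $\|\cdot\|$ denotes its value at the end of round $t$, and $K_t$ is the kernel of $(V_t,U_t,w_t)$. Starting from $p_1=q_1$ and $d_0=d_1=0$, define
$$u_t=K_t\big(\psi_t(q_{t+1}-q_t)\big),\qquad d_{t+1}=d_t+w_tu_t,\qquad p_{t+1}=p_t+\psi_t(q_{t+1}-q_t)-w_tu_t.\tag{4}$$

---

1. Initialize $U=X$, $\psi\equiv1$, $w\equiv1/N$, and the feature list $(f_0/n)$. Put $\psi_0\equiv1$ and $w_0\equiv0$.
2. For $t=1,\dots,k$:

   **(a)** Receive $f_t$ and append the feature $f_t/n$. On $U$, replace $w$ by $\max\{w,2|d_{t-1}|\}$.

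   **(b)** For each $x\in U$, lower $\psi(x)$ as little as possible so that
   $$\big(\psi_{t-1}(x)-\psi(x)\big)\,q(x)\ \ge\ w(x)-w_{t-1}(x).\tag{5}$$
   If $\psi(x)=0$ does not suffice, set $\psi(x)=0$ and delete $x$ from $U$.

   **(c)** If some $h\in V_t$ with $\|h\|^2=1/N$ has $\mathrm{cost}(h)>1/(NB)$, append the feature $h$, multiply $w$ by $1+h^2$ on $U$, and return to (b).

   **(d)** Suppose that, for some $v\in V_t$ with $\|v\|=1$ and some posterior median $\mu$ of $Z=\langle v,\psi D\rangle$, the event $Z>\mu+3\sigma$ has posterior probability above $e^{-L}$. Run a *test*, which *fires* with probability
   $$\tfrac12\min\big\{1,\ \exp\big(2L(Z-\mu-3\sigma)/\sigma\big)\big\}.$$
   If it fires, multiply $w$ by $1+Gv^2$ on $U$. Whether or not it fires, return to (b).

   **(e)** Answer $a_t=f_t(p_t)$.

**Figure 1: The Reserve Mechanism.** Choices in (c) and (d) follow a fixed rule.

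---

Two safeguards complete the description. First, if some $p_t$ has a negative coordinate, then from the first such round onward all answers are read from $p_{t-1}$. The internal steps continue unchanged. Second, if a query has posterior probability zero, or the number of tests reaches a cap $T$ fixed below, the internal steps stop. The mechanism then answers from the last fractional database it used, or from a fixed one if it has used none.

Step (b) pays for the reserve, while Steps (c), (d), and (a) impose the three demands of Section 1.2. Only the tests read $D$.

By (1), the increment $p_{t+1}-p_t$ is orthogonal to $V_t$. Hence every $p_t$ has total mass $n$, and $f_s(p_t)=f_s(p_s)$ for $s\le t$. Together with the safeguards, this proves consistency on every input.

## 4 Analysis of the Reserve Mechanism

**Theorem 4.1.** *For every prior, the reserve mechanism is consistent and $(\alpha,\tau)$-differentially private on all databases and against all analysts. When the database and analyst are drawn from the prior, its expected displacement is $O(kL^9/\alpha)$.*

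We treat utility first and then privacy.

### 4.1 Utility of the Reserve Mechanism

In this subsection the input is drawn from the prior, and we ignore the cap $T$ until the end. Weights never decrease, and they are frozen at deleted points. Our task is to bound the total weight $W=\sum_{x\in X}w_k(x)$. We start with bounds that hold in every execution.

**Lemma 4.2.** *At all times, $\sum_ih_i(x)^2\le L$ for $x\in U$. Whenever Step (d) is reached, $v(x)^2\le\theta\|v\|^2$ for all $v\in V_t$ and $x\in U$. For each $x$, the sum of $v(x)^2$ over the tests that fire while $x\in U$ is at most $L/G$.*

*Proof.* Summing (5) over rounds and using $q\le n$ shows that $w\le n$ on $U$ after every execution of (b). A feature added in (c) has $h^2\le1$ on $U$, because $w\ge1/N$. So $w\le2n$ on $U$ just after (c), and the factors applied to $w(x)$ so far have product at most $2nN$. Since $y\le\log_2(1+y)$ on $[0,1]$,
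$$\sum_ih_i(x)^2\le\log_2(2nN)+(k+1)/n^2\le L.$$

When (d) is reached, $\mathrm{cost}(v)\le\|v\|^2/B$ for all $v\in V_t$, and Cauchy–Schwarz gives the second claim. In particular $Gv^2\le1$ on $U$ in each test. The same product argument then gives the third claim. ∎

Thus all entries of $K_t$ are at most $\theta\le 1$ in absolute value, so $d_t$ and $W$ are bounded. Step (c) adds $1/N$ to the total weight and a firing adds $G$, so each happens boundedly often. Given the history, a test fires with probability at least $e^{-L}/2$. The mechanism therefore terminates almost surely.

**Lemma 4.3.** *The sum of $\ln(1+\mathrm{cost}(h))$ over the features added in Step (c), each cost taken just before the addition, is at most $kL$. Hence Step (c) contributes at most $2BkL$ to $W$.*

*Proof.* Let $b_1,\dots,b_r$ be a basis of the lattice in $\mathbb Z^U$ generated by the restrictions of $f_0,\dots,f_t$. Let $\gamma_i\in\mathbb R^r$ be the coordinates of $h_i|_U$ in this basis, and put
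$$\Gamma=\sum_i\gamma_i\gamma_i^{\mathsf T},\qquad \Phi=\ln\det\Gamma .$$
The features span $V_t|_U$, so $\Gamma$ is positive definite. The value $\Phi$ does not depend on the basis. It starts at $-2\ln n$, and we take it to be $0$ if $r=0$.

Choose $r$ points of $U$ for which the integer matrix $M=(b_j(x))$ is nonsingular. The diagonal entries of $M^{\mathsf T}\Gamma M$ are sums $\sum_ih_i(x)^2\le L$. By Hadamard's inequality, $\det\Gamma\le\det(M^{\mathsf T}\Gamma M)\le L^r$. So $\Phi\le(k+1)\ln L$ always. Three operations change $\Phi$.

*A query arrives.* If the rank grows, extend the basis by $f_t$. The new feature then lowers $\Phi$ by exactly $2\ln n$. Otherwise the new lattice contains the old one with finite index, and $\Phi$ does not decrease.

*A point $x$ is deleted.* If the rank is unchanged, so is $\Phi$. Otherwise, choose the basis so that $b_r=j\mathbf 1_x$ for a positive integer $j$ and $b_1,\dots,b_{r-1}$ restrict to a basis of the new lattice. The new matrix $\Gamma'$ is the leading principal submatrix of $\Gamma$. By the Schur complement formula,
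$$\frac{\det\Gamma}{\det\Gamma'}=\min_{z:\,z_r=1}z^{\mathsf T}\Gamma z\le\frac1{j^2}\sum_ih_i(x)^2\le L,$$
where we substituted $z_l=b_l(x)/j$. So $\Phi$ falls by at most $\ln L$. The rank drops at most $k+1$ times.

*Step (c) adds $h$.* If $\gamma$ is its coordinate vector, then $\mathrm{cost}(h)=\gamma^{\mathsf T}\Gamma^{-1}\gamma$. So $\Phi$ rises by $\ln(1+\mathrm{cost}(h))$.

These rises total at most $(k+1)(2\ln n+2\ln L)\le kL$. Each is at least $1/(2NB)$ and accompanies a weight increase of $1/N$. ∎

Let $\Lambda=\mathrm E\langle1-\psi_k,D\rangle$ be the expected number of records given up.

**Lemma 4.4.** $\Lambda\le L\cdot\mathrm EW$.

*Proof.* Each execution of (b) lowers $\psi$ by a vector $\delta$ determined by the history, so $\mathrm E\langle\delta,D\rangle=\mathrm E\langle\delta,q\rangle$.

Fix a round $t$ and a point $x$. Let $\Delta=w_t(x)-w_{t-1}(x)$ and $\varphi=\psi_{t-1}(x)-\psi(x)$. Whenever (b) raises $\varphi$ to a value $\varphi'$, we have $\varphi'q(x)\le\Delta$, whether or not $x$ is deleted. The sum of $\delta(x)q(x)$ over the round is therefore at most
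$$\int_0^1\min\{n,\Delta/s\}\,ds\le\frac1{kN}+\Delta\ln(nkN).$$
Summing over $t$ and $x$ gives $1+W\ln(nkN)\le LW$. ∎

The next lemma takes the place of the bound on hard queries in [RR10].

**Lemma 4.5.** *The number $F$ of tests that fire satisfies $\mathrm EF=O(kL+\mathrm EW/\sigma^2)$.*

*Proof.* Let $\rho=\sigma\sqrt B/10=\sigma^2L^2/10$. For the analysis only, define
$$Y_i=\langle h_i,\psi D\rangle/\rho+g_i,$$
where the $g_i$ are standard Gaussians independent of everything else. Our potential is $\Xi=\mathcal H(Y)-\mathcal H(g)$, where $\mathcal H$ is differential entropy under the current posterior. It equals $I(D;Y)\ge0$, and it is zero for the empty feature list.

*Adding a feature.* This raises $\Xi$ by $\mathcal H(Y_{\rm new}\mid Y)-\mathcal H(g_{\rm new})$. For $f_t/n$, the increase is at most $\frac12\ln(1+\rho^{-2})\le1$. In Step (c), let $h=\sum c_ih_i$ be the cheapest representation on $U$. Then $Y_{\rm new}-\sum c_iY_i=g_{\rm new}-\sum c_ig_i$, so the increase is at most $\frac12\ln(1+\mathrm{cost}(h))$.

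*Lowering $\psi$ by $\delta$.* For $s\in[0,1]$, let $Y^s$ be the vector defined by $\psi-s\delta$. Write $\mathbf h(x)=(h_i(x))_i$. The density $\phi_s$ of $Y^s$ is a finite Gaussian mixture, and $-\nabla\ln\phi_s(y)=\mathrm E[g\mid Y^s=y]$. Differentiate $\mathcal H(Y^s)=-\mathrm E\ln\phi_s(Y^s)$. The term involving $\partial_s\phi_s$ integrates to zero, leaving
$$\frac d{ds}\mathcal H(Y^s)=-\frac1\rho\sum_x\delta(x)\,\mathrm E[D(x)\zeta_x],\qquad\zeta_x=\mathrm E\big[\langle g,\mathbf h(x)\rangle\mid Y^s\big].$$
If $\delta(x)>0$, then $\langle g,\mathbf h(x)\rangle$ is a centered Gaussian of variance at most $L$, by Lemma 4.2. Jensen's inequality gives $\mathrm E(|\zeta_x|-2L)_+\le e^{-L}$. Hence $\mathrm E[D(x)|\zeta_x|]\le2Lq(x)+ne^{-L}$. Over the whole execution, these steps raise $\Xi$ by at most $(2L\Lambda+1)/\rho$ in expectation.

*Observing a query or a test outcome.* In expectation, this lowers $\Xi$ by the mutual information between $Y$ and the observation. Consider a test whose posterior firing probability is $\pi\ge e^{-L}/2$. Since $\mathrm{cost}(v)\le1/B$, some linear function $\tilde Z$ of $Y$ equals $Z$ plus an independent centered Gaussian of standard deviation at most $\sigma/10$.

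Let $A$ be the event $\tilde Z>\mu+\sigma$. As $\mu$ is a median, $\Pr[A]\le0.51$. When $Z\le\mu+2\sigma$, the test fires with probability at most $e^{-2L}/2$. So $\Pr[Z\le\mu+2\sigma\mid\text{fire}]\le e^{-L}$, and $\Pr[A\mid\text{fire}]\ge0.98$. By Pinsker's inequality, the mutual information is at least $2(0.47)^2\pi\ge0.4\pi$.

Sum these changes over the first $j$ operations, use $\Xi\ge0$, and let $j\to\infty$. With Lemma 4.3, we obtain
$$0.4\,\mathrm EF\le k+1+kL/2+(2L\Lambda+1)/\rho.$$
Lemma 4.4 and the value of $\rho$ finish the proof. ∎

A round ends only when no test applies, so the posterior is then concentrated. Write $\xi_t=D-q_t$.

**Lemma 4.6.** *Condition on the history at the end of round $t$, and let $v\in V_t$. Then $\langle v,\psi_t\xi_t\rangle$ has variance at most $10\sigma^2\|v\|_t^2$. Its absolute value exceeds $7\sigma\|v\|_t$ with probability at most $2e^{-L}$.*

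*Proof.* We may assume $\|v\|_t=1$. Step (d) applies to neither $v$ nor $-v$, so $|Z-\mu|\le3\sigma$ except with probability $2e^{-L}$. By Lemma 4.2, $|Z-\mu|\le2n$ always. Hence $\mathrm E(Z-\mu)^2\le10\sigma^2$ and $|\mathrm EZ-\mu|\le4\sigma$, which imply both claims. ∎

For the analysis, imagine that $D$ is revealed after round $k$. That is, put $q_{k+1}=D$ and define $u_k,d_{k+1},p_{k+1}$ by (4). Let $\eta=7\sigma\sqrt\theta=7L^{-3/2}$. We now bound the total size of the corrections.

**Lemma 4.7.** *The quantity $Q=\sum_{t=1}^k\mathrm E\|u_t\|_t^2$ is $O(k\sigma^2+L^{-1/2}\,\mathrm EW)$.*

*Proof.* We have $\xi_t=(q_{t+1}-q_t)+\xi_{t+1}$, and $\xi_{t+1}$ has mean zero given the history at the end of round $t+1$. Therefore
$$\mathrm E\|u_t\|_t^2=\mathrm EK_t[\psi_t\xi_t]-\mathrm EK_t[\psi_t\xi_{t+1}].$$
Since $\xi_{k+1}=0$,
$$Q=\mathrm EK_1[\psi_1\xi_1]+\sum_{t=2}^k\mathrm E\Big(K_t[\psi_t\xi_t]-K_{t-1}[\psi_{t-1}\xi_t]\Big).\tag{6}$$
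The first term is at most $20\sigma^2$, by Lemma 4.6 and $\dim V_1\le2$.

Fix $t\ge2$ and condition on the history at the end of round $t$. Let $K'$ be the kernel of $(V_{t-1},U_{t-1},w_t)$. We bound the $t$th summand of (6) in three stages.

*Raising the weights.* By (2), $K'\preceq K_{t-1}$. So $K'[\psi_{t-1}\xi_t]\le K_{t-1}[\psi_{t-1}\xi_t]$, and the entries of $K'$ are at most $\theta$ in absolute value.

*Lowering $\psi$.* By convexity,
$$K'[\psi_t\xi_t]-K'[\psi_{t-1}\xi_t]\le2\big\langle K'(\psi_t\xi_t),\,(\psi_t-\psi_{t-1})\xi_t\big\rangle .$$
Coordinate $x$ of $K'(\psi_t\xi_t)$ is $\langle K'_x,\psi_t\xi_t\rangle$. On $U_t$, the column $K'_x$ agrees with an element of $V_t$, and $\|K'_x\|_t^2\le K'(x,x)\le\theta$. By Lemma 4.6, all these coordinates are at most $\eta$ in absolute value, except with probability $2Ne^{-L}$. They are always at most $2n$. Since $\mathrm E|\xi_t(x)|\le2q_t(x)$ and $\|\xi_t\|_1\le 2n$, the expected increase is at most
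$$4\eta\langle\psi_{t-1}-\psi_t,q_t\rangle+1 .$$

*Deleting points and adding $f_t$.* Let $P$ be the restriction of $K_t-K'$ to $U_t\times U_t$. By (2), $P$ is positive semidefinite. Its columns lie in $V_t|_{U_t}$, so $P=\sum_jv_jv_j^{\mathsf T}$ with each $v_j\in V_t|_{U_t}$. Lemma 4.6 gives
$$\mathrm E\,P[\psi_t\xi_t]\le10\sigma^2\sum_{x\in U_t}w_t(x)P(x,x)\le10\sigma^2\Big(1+\theta\sum_{x\in U_{t-1}\setminus U_t}w_t(x)\Big).$$
The second inequality uses the trace identity in (3) for both kernels, together with $\dim V_t|_{U_t}\le1+\dim V_{t-1}|_{U_{t-1}}$.

Each point is deleted at most once, and $\sum_{t=1}^k\mathrm E\langle\psi_{t-1}-\psi_t,q_t\rangle=\Lambda$. So
$$Q\le20\sigma^2+4\eta\Lambda+k+10\sigma^2(k+\theta\,\mathrm EW).$$
Now apply Lemma 4.4, with $\eta L=7L^{-1/2}$ and $\sigma^2\theta=L^{-3}$. ∎

We can now close the feedback loop.

**Lemma 4.8.** $\mathrm EW=O(BkL)$.

*Proof.* The increases of $w(x)$ in Step (a) are lengths of disjoint subintervals of $[0,2\max_t|d_t(x)|]$. For each $x$, the sequence $d_t(x)$ is a martingale starting at zero. Davis's inequality [Dav70] states that, for any such martingale, the expected maximum absolute value is at most an absolute constant times the expected square root of the sum of squared increments. Using $w_t\le w_k$ and Cauchy–Schwarz, the expected contribution of Step (a) to $W$ is
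$$O\Big(\sum_x\mathrm E\sqrt{w_k(x)\sum_tw_t(x)u_t(x)^2}\Big)=O\big(\sqrt{Q\cdot\mathrm EW}\big).$$
The initial weight is $1$, and the firings contribute $GF$. Lemmas 4.3, 4.5, and 4.7 give
$$\mathrm EW\le1+2BkL+O\big(k\sigma^2+L^{-1}\mathrm EW\big)+O\big(\sqrt{k\sigma^2\,\mathrm EW}+L^{-1/4}\,\mathrm EW\big).$$
Since $\mathrm EW$ is finite and $L$ exceeds a large constant, the claim follows. ∎

It remains to check that the reserve covers the corrections.

**Lemma 4.9.** *With probability at least $1-1/n$, we have $p_{t+1}\ge\psi_tq_{t+1}$ for all $1\le t\le k$.*

*Proof.* The value $u_t(x)$ is a conditional expectation of $\langle(K_t)_x,\psi_t\xi_t\rangle$. This variable is always at most $2n$ in absolute value, and by Lemma 4.6 it is at most $\eta$ except with probability $2e^{-L}$. By Jensen's inequality, $\mathrm E(|u_t(x)|-\eta)_+\le4ne^{-L}$. Since $\eta\le 1/8$, Markov's inequality and a union bound show that $|u_t(x)|\le1/4$ for all $t,x$ with probability at least $1-1/n$. Assume this event.

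Induction on (4) gives
$$p_{t+1}=\psi_tq_{t+1}+m_t-d_{t+1},\qquad\text{where }m_t=\sum_{s\le t}(\psi_{s-1}-\psi_s)q_s\ge0 .$$
Fix $x$. If $x\notin U_1$, then $d_{t+1}(x)=0$ and we are done. Otherwise, let $s\le t$ be the last round with $x\in U_s$. Then $d_{t+1}(x)=d_{s+1}(x)$, and (5) gives $m_t(x)\ge w_s(x)$. Step (a) ensures $|d_{s-1}(x)|\le w_s(x)/2$, and each of the next two increments is at most $w_s(x)/4$. Hence $d_{t+1}(x)\le m_t(x)$. ∎

On this event every $p_t$ is nonnegative, so the first safeguard is never used. The fractional database $p_{k+1}$ reproduces all the answers and satisfies $p_{k+1}\ge\psi_kD$. The displacement is therefore at most $\langle1-\psi_k,D\rangle$. Off this event it is at most $n$.

Finally, choose $T$ so that the cap is reached with probability at most $1/n$ under the prior. The expected displacement is then at most
$$\Lambda+2=O(BkL^2)=O(kL^9/\alpha).$$

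### 4.2 Privacy of the Reserve Mechanism

We now make no assumption about the input. Fix an analyst and neighbors $D,D'$ that differ by replacing $x$ with $x'$. The transcript is a function of at most $T$ test outcomes, and the earlier outcomes determine each test.

Let $r,r'\in(0,\frac12]$ be the firing probabilities of a test under $D$ and $D'$. Then $r=r'e^z$, where
$$|z|\le\beta:=\frac{2L}\sigma\big(\psi(x)|v(x)|+\psi(x')|v(x')|\big).$$
Put $s=L/\alpha$. Lemma 4.2 holds in every execution, and it gives
$$s\beta\le4L^{-5/2}\le\tfrac1{10},\qquad s^2\sum_{\text{tests that fire}}\beta^2\le s^2\cdot\frac{16L^3}{\sigma^2G}=16.\tag{7}$$

The following inequality charges the whole privacy loss to the tests that fire.

**Lemma 4.10.** $\displaystyle r\,e^{sz-10s^2\beta^2}+(1-r)\Big(\frac{1-r}{1-r'}\Big)^s\le1.$

*Proof.* The exponent in the first term has absolute value at most $2s\beta$. Using $e^a\le1+a+a^2$ for $|a|\le1$, that term is at most $r+rsz-6rs^2\beta^2$.

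For the second term, let $y=(r'-r)/(1-r)$. Since $r'-r=r(e^{-z}-1)$, we have $r'-r\le r(\beta^2-z)$ and $|y|\le2.2\,r\beta$. In particular $s|y|\le0.11$, so Taylor's theorem gives $(1-y)^{-s}\le1+sy+2s^2y^2$. The second term equals $(1-r)(1-y)^{-s}$, and is therefore at most
$$1-r+rs(\beta^2-z)+5rs^2\beta^2\le1-r-rsz+6rs^2\beta^2 .$$
Adding the two bounds proves the lemma. ∎

Let $\mathcal L$ be the log-likelihood ratio of the outcomes so far, under $D$ versus $D'$. By Lemma 4.10, $\exp\big(s\mathcal L-10s^2\sum_{\text{fired}}\beta^2\big)$ is a supermartingale under $D$. By (7), the final ratio satisfies $\mathrm E\,e^{s\mathcal L}\le e^{160}$. Hence
$$\Pr_D[\mathcal L>\alpha]\le e^{160-L}\le\tau.$$
This implies $(\alpha,\tau)$-differential privacy and completes the proof of Theorem 4.1. ∎

## 5 The Reserve Mechanism: Worst-Case Inputs

The prior was needed only for utility, so a separation argument removes it.

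*Proof of Theorem 1.1.* An analyst is a function from answer sequences to the finite set of predicates. With the product topology, the set $\Omega$ of database–analyst pairs is compact and Hausdorff.

Let $\mathcal M$ be the class of consistent, $(\alpha,\tau)$-differentially private mechanisms that have only finitely many possible answers. This class is closed under finite mixtures. For $M\in\mathcal M$, let $\ell_M:\Omega\to[0,n]$ be its expected displacement. This function depends on only finitely many values of the analyst, so it is continuous. The functions $\ell_M$ form a convex subset of $C(\Omega)$.

The reserve mechanism is well defined for every Borel prior on $\Omega$, because the likelihood of a history depends on finitely many coordinates. It has finitely many histories, so it belongs to $\mathcal M$.

Let $R=O(kL^9/\alpha)$ be the bound of Theorem 4.1. Suppose no $\ell_M$ lies in the open convex set $\mathcal O=\{g\in C(\Omega):\max g<R+1\}$. By the Hahn–Banach and Riesz theorems, there is a nonzero signed measure $\nu$ with $\int g\,d\nu<\int\ell_M\,d\nu$ for all $g\in\mathcal O$ and $M\in\mathcal M$.

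The set $\mathcal O$ is closed under subtracting nonnegative functions, so $\nu$ is nonnegative. We may scale it to be a probability measure. Then $\int\ell_M\,d\nu\ge R+1$ for every $M\in\mathcal M$, which contradicts Theorem 4.1 for the prior $\nu$. ∎

## 6 A Matching Lower Bound

For an arbitrary interactive mechanism, define the error and the inconsistency of an execution by
$$\mathrm{err}=\max_t|a_t-f_t(D)|,\qquad\mathrm{inc}=\min_p\max_t|a_t-f_t(p)|,$$
where $p$ ranges over fractional databases. We use Hadamard queries, as in the reconstruction attack of [DY08], to make the mechanism commit to a histogram. Two further queries then compare that histogram with the input.

**Theorem 6.1.** *Let $\alpha\le1$ and $\tau\le1/(6n)$. Let $m$ be a power of two with $2m+2\le k$, $2m+1\le|X|$, and $m\le\alpha n$. For every $(\alpha,\tau)$-differentially private interactive mechanism, some database and some fixed query sequence satisfy*
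$$5\,\mathrm E[\mathrm{err}]+13\sqrt m\;\mathrm E[\mathrm{inc}]\ge\frac m{4\alpha}.$$

*Proof.* Name $2m$ domain points $(i,\pm1)$ for $i\le m$, and let $s=\lfloor1/\alpha\rfloor$. Draw $b\in\{\pm1\}^m$ uniformly. The database $D_b$ has $s$ records at each $(i,b_i)$ and its remaining records at one further point.

For $z\in\{\pm1\}^m$, let $f_z$ be the indicator of $\{(i,z_i):i\le m\}$. Ask $f_z$ and $f_{-z}$ for every row $z$ of a Hadamard matrix $H$. Then ask $f_b$ and $f_{-b}$, whose true values are $ms$ and $0$.

Let $p$ attain the minimum defining $\mathrm{inc}$, and let $y_i=p(i,1)-p(i,-1)$. Then $f_z(p)-f_{-z}(p)=\langle z,y\rangle$. Apply $H^{-1}$ to the differences of the first $m$ pairs of answers, and clip each coordinate to $[-n,n]$. The resulting vector $\hat y$ satisfies $\|\hat y-y\|_2\le2\,\mathrm{inc}$, so $\|\hat y-y\|_1\le2\sqrt m\,\mathrm{inc}$.

Let $S_+=\sum_i(b_i\hat y_i)_+$ and $S_-=\sum_i(-b_i\hat y_i)_+$. The last two queries and the nonnegativity of $p$ give
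$$S_+\ge\langle b,y\rangle-2\sqrt m\,\mathrm{inc}\ge ms-2\,\mathrm{err}-4\sqrt m\,\mathrm{inc},$$
$$S_-\le f_{-b}(p)+2\sqrt m\,\mathrm{inc}\le\mathrm{err}+3\sqrt m\,\mathrm{inc}.$$

The first $2m$ queries do not depend on $b$, so $\hat y$ is a private function of $D_b$. Flipping $b_i$ changes $s$ records. By group privacy, the two laws of $\hat y$ satisfy the privacy inequality with parameters $(1,es\tau)$. Apply this to $(b_i\hat y_i)_+\in[0,n]$, sum over $i$, and average over $b$:
$$\mathrm ES_+\le e\,\mathrm ES_-+e\,ms\,\tau n\le e\,\mathrm ES_-+ms/2 .$$
Combining the three inequalities,
$$(2+e)\,\mathrm E[\mathrm{err}]+(4+3e)\sqrt m\;\mathrm E[\mathrm{inc}]\ge ms/2\ge m/(4\alpha).$$
Some fixed $b$ does at least as well as the average. ∎

Take $m$ as large as possible, assuming $k\ge4$, $|X|\ge3$, and $\alpha n\ge1$. A consistent mechanism has $\mathrm{inc}=0$, so its expected error is $\Omega(\min\{n,k/\alpha,|X|/\alpha\})$.

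Now suppose $k,|X|\ge4\alpha n$. Every mechanism with worst-case expected error at most $n/80$ then has expected inconsistency $\Omega(\sqrt{n/\alpha})$ on some input. Private multiplicative weights has error, and hence inconsistency, $\tilde O(\sqrt{n/\alpha})$ [HR10, GRU12]. So, up to logarithmic factors, its contradictions cannot be reduced even by settling for constant relative accuracy.

## 7 Conclusion

The median mechanism showed that interaction costs little in the number of predicate queries that can be answered accurately. If the answers must also describe a single population, that number falls from exponential to linear, and the reserve mechanism attains the linear bound up to polylogarithmic factors.

We leave three questions open. Can the same bound be achieved in time polynomial in $n$, $k$, and $|X|$? Can the fractional database be replaced by an integral one? And does the bound hold under pure differential privacy?
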